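# A SHORT PROOF OF THE MISCLASSIFICATION RATE FOR BI-OBJECTIVE SIMULATION OPTIMIZATION ON FINITE SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider estimating the Pareto set of finitely many systems with two objectives, when each system receives a fixed positive share of a simulation budget. Hunter and Feldman (2015) expressed the rate of decay of the misclassification probability as a minimum of rates that each involve at most three systems. We give a short proof of their theorem under their assumptions: independence across systems, no ties involving a Pareto system, and standard large deviations regularity conditions. The two objectives of a system may be dependent. The proof places the misclassification event between an open set and a closed set, and shows by convexity that the two sets have the same rate. It needs no order statistics and no case analysis over the estimated orderings of the Pareto systems.

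## 1 INTRODUCTION

In bi-objective ranking and selection (R&S), a simulation budget is divided among finitely many systems, and the systems whose sample means are non-dominated are reported as the Pareto set. One way to choose the division is to maximize the exponential rate at which the probability of a wrong report decays. Glynn and Juneja (2004) developed this large deviations (LD) approach for a single objective.

For two objectives, the rate is given by Theorem 2 of Hunter and Feldman (2015). Their formula uses the *phantom* Pareto systems of Hunter and McClosky (2016), which are the corners formed by consecutive Pareto systems. Feldman and Hunter (2018) develop the bi-objective theory into implementable allocations, and Applegate et al. (2020) treat three or more objectives. In the bandit literature, Crepon, Garivier, and Koolen (2024) study a closely related minimization for Gaussian observations with identity covariance.

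The derivation laid out by Hunter and Feldman (2015) has four stages. It rewrites misclassification using phantoms built from order statistics, and then computes the rate of false exclusion. Next, it splits false inclusion according to the estimated orderings of the Pareto systems on the two objectives, and shows that the incorrect orderings can be discarded. Finally, it passes from the event that remains, which still requires the correct ordering, to rates without ordering constraints.

We replace these stages by two elementary lemmas and one application of the LD principle. The argument rests on two observations.

1. The phantoms formed from the *true* labels, together with the pairwise comparisons of Pareto systems, cover every misclassification, however the estimates are ordered. The upper bound on the probability therefore needs no sorting.
2. On the line segment from the true means to an incorrectly ordered configuration, two Pareto systems must at some point share a coordinate. Two points of the plane that share a coordinate are comparable, so that point is already an exclusion error. By convexity, its rate is no larger than that of the endpoint.

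The proof also establishes that the limit exists, and that it is the same whether or not ties among the estimates count as errors.

Several ingredients are not ours. The formula and the phantoms are due to the authors above. So is the idea of bounding incorrect orderings by the exclusion rate, which Hunter and Feldman (2015) describe after their Lemma 2. Lemma 1 of Crepon, Garivier, and Koolen (2024) similarly reduces errors to comparisons against the true Pareto systems. The index chosen in the proof of our Lemma 1 is the one used in the standard dominance test for a sorted planar front, and the perturbation in our Lemma 2 is routine convex analysis. Our contribution is the shorter route through the two observations. Hunter and Feldman (2015) omit their proofs, and our comparison is with the derivation they outline; we have not had access to the detailed proofs that accompany the journal articles.

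### 1.1 Problem Statement

Systems $1,\ldots,r$ have objective values $(g_i,h_i)\in\mathbb R^2$, both to be minimized. One point *dominates* another if it is no larger in both coordinates and smaller in at least one. The Pareto set $\mathcal P$ consists of the systems whose objective vectors are not dominated, and $\mathcal P^c$ consists of the others.

Let $(\bar G_i(n),\bar H_i(n))$ be the average of $n$ replicates from system $i$, each with mean $(g_i,h_i)$. Fix proportions $\alpha_i>0$ summing to one. Given a budget $n$, system $i$ receives $n_i$ replicates, where $n_i/n\to\alpha_i$. Its estimate is $(\hat G_i,\hat H_i):=(\bar G_i(n_i),\bar H_i(n_i))$, and $\hat{\mathcal P}$ is the Pareto set of these estimates.

As in Hunter and Feldman (2015), the misclassification event is $\mathrm{MC}:=\mathrm{MCE}\cup\mathrm{MCI}$, where the exclusion and inclusion events are

$$\mathrm{MCE}:=\bigcup_{i\in\mathcal P}\bigcup_{k\ne i}\{\hat G_k\le\hat G_i,\ \hat H_k\le\hat H_i\},\qquad
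\mathrm{MCI}:=\bigcup_{j\in\mathcal P^c}\bigcap_{k\ne j}\{\hat G_j\le\hat G_k\ \text{ or }\ \hat H_j\le\hat H_k\}.$$

The event $\mathrm{MC}$ contains $\{\hat{\mathcal P}\ne\mathcal P\}$, and it may be larger when estimates can tie. We find the rate of decay of the probabilities of both events.

### 1.2 Assumptions

The following four assumptions are those of Hunter and Feldman (2015).

**Assumption 1** The outputs of different systems are mutually independent.

**Assumption 2** If $i\in\mathcal P$ and $k\ne i$, then $g_i\ne g_k$ and $h_i\ne h_k$.

**Assumption 3** For each $i$, the limit
$$\Lambda_i(\theta):=\lim_{n\to\infty}\frac1n\log \mathrm E\big[e^{n\langle\theta,(\bar G_i(n),\bar H_i(n))\rangle}\big]$$
exists in the extended reals for every $\theta\in\mathbb R^2$. The interior $\mathcal D_i^\circ$ of the set on which $\Lambda_i$ is finite contains the origin. On $\mathcal D_i^\circ$, the function $\Lambda_i$ is strictly convex and $C^\infty$, and $|\nabla\Lambda_i|\to\infty$ at its boundary.

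**Assumption 4** For each $i$, the convex hull of $(g_1,h_1),\ldots,(g_r,h_r)$ lies in the interior of $\{\nabla\Lambda_i(\theta):\theta\in\mathcal D_i^\circ\}$.

By Assumption 2, we may label the systems so that $\mathcal P=\{1,\ldots,p\}$, with $g_1<\cdots<g_p$ and $h_1>\cdots>h_p$. We call $z=((x_1,y_1),\ldots,(x_r,y_r))\in\mathbb R^{2r}$ a *configuration*. Let $\mu$ be the configuration of true means and $\hat Z$ the configuration of estimates. Define

$$I_i(x,y):=\sup_{\theta\in\mathbb R^2}\{\langle\theta,(x,y)\rangle-\Lambda_i(\theta)\},\qquad J(z):=\sum_{i=1}^r\alpha_iI_i(x_i,y_i).$$

For a set $S$ of configurations, write $J(S):=\inf_{z\in S}J(z)$. An infimum or minimum over the empty set is $\infty$. We use three standard consequences of the assumptions.

**(F1)** *For every open $U$ and closed $F$ in $\mathbb R^{2r}$,*
$$\liminf_{n\to\infty}\frac1n\log P\{\hat Z\in U\}\ge-J(U),\qquad \limsup_{n\to\infty}\frac1n\log P\{\hat Z\in F\}\le-J(F).$$
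The Gärtner-Ellis theorem gives $(\hat G_i,\hat H_i)$ an LD principle with good rate function $\alpha_iI_i$, and the rate functions of independent components add (Dembo and Zeitouni 1998, Theorem 2.3.6 and Exercise 4.2.7).

**(F2)** *Each $I_i$ is convex and nonnegative, and $I_i(g_i,h_i)=0$. Hence $J$ is convex and $J(\mu)=0$.* Indeed, $I_i$ is a supremum of affine functions, $\Lambda_i(0)=0$, and $\Lambda_i(\theta)\ge\langle\theta,(g_i,h_i)\rangle$ by Jensen's inequality.

**(F3)** *$J$ is finite near the configuration that places every system at $(g_1,h_1)$.* This follows from Assumption 4, because $I_i(\nabla\Lambda_i(\theta))=\langle\theta,\nabla\Lambda_i(\theta)\rangle-\Lambda_i(\theta)<\infty$ for $\theta\in\mathcal D_i^\circ$.

## 2 RATE FUNCTION DERIVATION

We first bound the misclassification event by an open set from inside and a closed set from outside. We then show that $J$ has the same infimum on both.

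### 2.1 Bounding the Misclassification Event

For distinct $i,k\in\mathcal P$, and for $j\in\mathcal P^c$ and $\ell\in\{0,\ldots,p\}$, let

$$A_{ik}:=\{z:x_k\le x_i,\ y_k\le y_i\},\qquad B_{j\ell}:=\{z:x_j\le x_{\ell+1},\ y_j\le y_\ell\}.$$

In $B_{j\ell}$, the first inequality is omitted when $\ell=p$, and the second is omitted when $\ell=0$. Thus $B_{j\ell}$ compares system $j$ with the phantom $(x_{\ell+1},y_\ell)$. Let $A_{ik}^\circ$ and $B_{j\ell}^\circ$ be the same sets with strict inequalities, and let

$$O:=\{z:x_1<\cdots<x_p,\ \ y_1>\cdots>y_p\}$$

be the set of correctly ordered configurations. Note that $\mu\in O$. Our open and closed sets are

$$U:=\bigcup_{i,k}A_{ik}^\circ\ \cup\ \bigcup_{j,\ell}\,(B_{j\ell}^\circ\cap O),\qquad F:=\bigcup_{i,k}A_{ik}\ \cup\ \bigcup_{j,\ell}B_{j\ell}.$$

**Lemma 1** $\ \{\hat Z\in U\}\subseteq\{\hat{\mathcal P}\ne\mathcal P\}\subseteq\mathrm{MC}\subseteq\{\hat Z\in F\}$.

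*Proof.* Let $z$ be the value of $\hat Z$. If $z\in A_{ik}^\circ$, then $i\in\mathcal P\setminus\hat{\mathcal P}$. If $z\in B_{j\ell}^\circ\cap O$, then $y_j<y_\ell\le y_i$ for $1\le i\le\ell$, and $x_j<x_{\ell+1}\le x_i$ for $\ell<i\le p$. So no member of $\mathcal P$ dominates $j$ in $z$. Since $j\notin\mathcal P$, and every system outside $\hat{\mathcal P}$ is dominated in $z$ by a member of $\hat{\mathcal P}$, we have $\hat{\mathcal P}\ne\mathcal P$. This proves the first inclusion.

The second holds because a system in $\mathcal P\setminus\hat{\mathcal P}$ causes MCE, and a system in $\hat{\mathcal P}\setminus\mathcal P$ causes MCI.

For the third, suppose $z\notin F$, and say that one system *beats* another if it is strictly smaller in both coordinates of $z$. Let $j\in\mathcal P^c$. Since $z\notin B_{j0}$, we have $x_1<x_j$. Take the largest $\ell\le p$ with $x_\ell<x_j$. Then $\ell=p$ or $x_j\le x_{\ell+1}$, so $z\notin B_{j\ell}$ forces $y_\ell<y_j$. Hence every member of $\mathcal P^c$ is beaten by a member of $\mathcal P$, and MCI does not occur.

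If MCE occurred, then $x_k\le x_i$ and $y_k\le y_i$ for some $i\in\mathcal P$ and $k\ne i$. If $k\in\mathcal P$, then $z\in A_{ik}$. Otherwise some $\ell\in\mathcal P$ beats $k$ and hence beats $i$, so $\ell\ne i$ and $z\in A_{i\ell}$. Both cases contradict $z\notin F$. ∎

The last inclusion can be strict even without ties. For $p=2$ and $r=3$, the configuration $((2,0),(0,2),(1,3))$ lies in $B_{30}$ but is classified correctly. The next lemma shows that such configurations do not affect the rate.

### 2.2 Rate of Decay of $P\{\mathrm{MC}\}$

**Lemma 2** $\ J(U)=J(F)$.

*Proof.* Since $U\subseteq F$, it suffices to show that $J(U)\le J(C)$ whenever $C$ is one of the sets $A_{ik}$ or $B_{j\ell}$.

We first check that $J(C^\circ)=J(C)$. Let $w$ place every system at $(g_1,h_1)$, except that system $k$ (if $C=A_{ik}$) or system $j$ (if $C=B_{j\ell}$) is placed at $(g_1-\delta,h_1-\delta)$. For small $\delta>0$, we have $w\in C^\circ$, and $J(w)<\infty$ by (F3). If $z\in C$ and $0<t<1$, then $(1-t)z+tw\in C^\circ$, so
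$$J(C^\circ)\le(1-t)J(z)+tJ(w).$$
Letting $t\downarrow0$ proves the claim. Since $A_{ik}^\circ\subseteq U$, it follows that $J(U)\le J(A_{ik})$.

Next, let $z\notin O$. One of the inequalities between consecutive Pareto systems that define $O$ holds at $\mu$ and fails at $z$. So at some point $z'$ of the segment from $\mu$ to $z$, two Pareto systems $i$ and $i+1$ share a coordinate. Comparing their other coordinates gives $z'\in A_{i,i+1}\cup A_{i+1,i}$. By (F2), $J(z')\le J(z)$. Therefore

$$J(U)\le\min_{i,k}J(A_{ik})\le J(z)\qquad\text{for all }z\notin O.\tag{1}$$

Finally, each $z\in B_{j\ell}^\circ$ either lies in $O$, and hence in $U$, or satisfies (1). In both cases $J(U)\le J(z)$. Thus $J(U)\le J(B_{j\ell}^\circ)=J(B_{j\ell})$. ∎

To state the theorem in its original notation, define

$$R_i(\alpha_i,\alpha_k):=\inf_{x_k\le x_i,\ y_k\le y_i}\ \alpha_iI_i(x_i,y_i)+\alpha_kI_k(x_k,y_k),$$

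$$R_j(\alpha_j,\alpha_\ell,\alpha_{\ell+1}):=\inf_{x_j\le x_{\ell+1},\ y_j\le y_\ell}\ \alpha_jI_j(x_j,y_j)+\alpha_\ell I_\ell(x_\ell,y_\ell)+\alpha_{\ell+1}I_{\ell+1}(x_{\ell+1},y_{\ell+1}).$$

In the second definition, the term and constraint with index $\ell$ are omitted when $\ell=0$, and those with index $\ell+1$ are omitted when $\ell=p$.

**Theorem 1** (Hunter and Feldman 2015, Theorem 2) Under Assumptions 1–4, with $\alpha_i>0$ for all $i$,

$$-\lim_{n\to\infty}\frac1n\log P\{\mathrm{MC}\}=\min\Big(\min_{i\in\mathcal P}\ \min_{k\in\mathcal P,\,k\ne i}R_i(\alpha_i,\alpha_k),\ \ \min_{j\in\mathcal P^c}\ \min_{\ell=0,\ldots,p}R_j(\alpha_j,\alpha_\ell,\alpha_{\ell+1})\Big).$$

The same formula holds with $\{\hat{\mathcal P}\ne\mathcal P\}$ in place of $\mathrm{MC}$.

*Proof.* Let $E$ be either event. The set $U$ is open and $F$ is closed, so Lemma 1 and (F1) give

$$-J(U)\le\liminf_{n\to\infty}\frac1n\log P\{E\}\le\limsup_{n\to\infty}\frac1n\log P\{E\}\le-J(F).$$

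By Lemma 2, the limit exists and equals $-J(F)$. By (F2), a system that does not appear in the constraints of $A_{ik}$ or $B_{j\ell}$ can be placed at its mean, where it contributes zero to $J$. Hence $J(A_{ik})=R_i(\alpha_i,\alpha_k)$ and $J(B_{j\ell})=R_j(\alpha_j,\alpha_\ell,\alpha_{\ell+1})$, and $J(F)$ is the stated minimum. ∎

### 2.3 Optimal Allocation Strategy

The rate in Theorem 1 is an infimum of linear functions of $(\alpha_1,\ldots,\alpha_r)$, so it is concave on the positive allocations. Hunter and Feldman (2015) maximize it through a program with one constraint for each rate in the minimum. Inequality (1) allows this program to be shortened. For $\ell=1,\ldots,p-1$, define

$$S_\ell^g:=J(\{z:x_{\ell+1}\le x_\ell\}),\qquad S_\ell^h:=J(\{z:y_\ell\le y_{\ell+1}\}).$$

These are the rates at which two adjacent Pareto systems swap places on a single objective.

**Corollary 1** Under the hypotheses of Theorem 1,
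$$\min_{i,k\in\mathcal P,\ k\ne i}R_i(\alpha_i,\alpha_k)=\min_{1\le\ell<p}\min\big(S_\ell^g,S_\ell^h\big).$$

*Proof.* The right side equals $J(\mathbb R^{2r}\setminus O)$. This is at most the left side because every $A_{ik}$ is disjoint from $O$, and it is at least the left side by (1). ∎

The $p(p-1)$ constraints among Pareto systems can therefore be replaced by $2(p-1)$ single-objective constraints. For Gaussian observations with identity covariance, Crepon, Garivier, and Koolen (2024, Appendix D) give a corresponding reduction from quadratic to linear work in $p$.

## 3 CONCLUDING REMARKS

We have derived the bi-objective misclassification rate from one chain of set inclusions and one equality of infima. Apart from the strict ordering of the Pareto means, the identification of the rate as $J(F)$ uses only (F1), (F3), the convexity of $J$, and $J(\mu)=0$. It therefore remains valid for dependent systems whenever their joint rate function has these properties, although $J$ need no longer be a sum over systems. The restriction to two objectives is essential to our argument: with three or more, two points that share a coordinate need not be comparable, and the proof of (1) does not carry over.
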